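\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{subsection}
\theoremstyle{plain}
\newtheorem{thm}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[subsection]{Definition}
\newtheorem{notn}[subsection]{Notation}
\newtheorem{cont}[subsection]{Contents}
\theoremstyle{remark}
\newtheorem{rem}[subsection]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}

\title[The Bovdi--P\'al counting formula]{The exact range and the optimal error term of the Bovdi--P\'al counting formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Bovdi and P\'al showed that over a field with $Q$ elements every $q$-valued function on a grid of $N=k_1\cdots k_n$ points is realised by a single neuron in $Q^{n+1}/q^N+O_N(Q^{n+1/2}(\log Q)^N)$ ways. We determine how far this can be improved, in two senses. First, for bounded $k_i$ and $n\to\infty$, the main term is asymptotically correct for all functions if and only if $Q/\sum_iq^{N-N/k_i}\to\infty$, and we find the limiting error in the critical window. The proof rests on a bound for character sums which saves a power of $Q$ proportional to $n$. Second, for fixed parameters the true order of the error is $Q^{n+1/2}$, apart from two families of parameters for which it is $Q^n$.
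\end{abstract}
\maketitle

\section{Introduction}

Bovdi and P\'al \cite{BP} settled the Bovdi--Geche conjecture by showing that, over a sufficiently large finite field, a neuron with random weights computes every function with nearly the same probability. In this paper we find the size of the field at which this equidistribution sets in, and the rate at which it takes place. In both cases we prove a lower bound for the error and an upper bound which matches it. We begin by recalling the setting of \cite{BP}.

\begin{defn} The parameters are integers $n\geq1$, $2\leq k_1\leq\cdots\leq k_n$ and $q\geq2$, and we put $N=k_1\cdots k_n$. A finite field $\F$ with $Q$ elements is admissible if each of $k_1,\ldots,k_n,q$ is a proper divisor of $Q-1$. Write $C_d$ for the subgroup of order $d$ of $\F^*$, and let
$$X=C_{k_1}\times\cdots\times C_{k_n},\qquad Y=C_q,\qquad h=(Q-1)/q.$$
A primitive element $\varepsilon$ divides $\F^*$ into the blocks
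$$B_j=\{\varepsilon^a\mid jh\leq a<(j+1)h\},\qquad 0\leq j<q,$$
and the activation function $\Phi_\varepsilon:\F^*\to Y$ takes the value $\varepsilon^{jh}$ on $B_j$. A pair $(\underline w,T)\in\F^n\times\F$ realises $f:X\to Y$ if for each $\underline x\in X$ the element $T+\langle\underline x,\underline w\rangle$ is nonzero and is sent to $f(\underline x)$ by $\Phi_\varepsilon$. The number of such pairs is $R_f=R_f(\F,\varepsilon)$.
\end{defn}

\begin{defn} The relative error and the critical size are
$$\Delta(\F,\varepsilon)=\max_{f:X\to Y}\left|\frac{q^NR_f}{Q^{n+1}}-1\right|
\qquad\text{and}\qquad\Lambda=\sum_{i=1}^nq^{N-N/k_i}.$$
\end{defn}

Theorem 1.5 of \cite{BP} is the estimate
\begin{equation}\label{eq:BP}
R_f=\frac{Q^{n+1}}{q^N}+O_N\big(Q^{n+1/2}(1+\log Q)^N\big).
\end{equation}
Even with implied constant $1$, it would give $\Delta<1$ only for $Q>(qN)^{2N}$. On the other hand, the pairs with $w_i=0$ make up a proportion $1/Q$ of all pairs, and they are shared among only $q^{N/k_i}$ functions. This suggests a relative error of $\Lambda/Q$ for the constant functions. Our first result says that this is correct, and that no function does appreciably worse.

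\begin{thm}\label{thm:range} For every $k\geq2$ there is an $n_0$ with the following property. Let $n\geq n_0$ and $k_n\leq k$, let $q$ be arbitrary, and let $\F$ be an admissible field with $Q\geq\Lambda q^{-N/(4k^4)}$. Then for every primitive element $\varepsilon$ we have
$$\left|\Delta(\F,\varepsilon)-\frac{\Lambda}{Q}\right|\leq\frac1{qN}\left(1+\frac{\Lambda}{Q}\right).$$
\end{thm}

Smaller fields can be handled by the pigeonhole principle, and we obtain a sharp threshold.

\begin{cor}\label{cor:range} Consider a sequence of parameters, admissible fields and primitive elements along which $n\to\infty$ and $k_n$ is bounded. If $\Lambda/Q\to\lambda\in[0,\infty]$, then $\Delta(\F,\varepsilon)\to\lambda$. In particular $R_f\sim Q^{n+1}/q^N$ uniformly in $f$ if and only if $Q/\Lambda\to\infty$.
\end{cor}

For Boolean functions of $n$ variables the threshold is therefore $n2^{2^{n-1}}$, whereas \eqref{eq:BP} requires $Q>2^{(n+1)2^{n+1}}$.

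At the threshold the field has fewer elements than there are functions. So one cannot fix $\underline w$ and sum over $T$, as is done in \cite{BP}, and we need cancellation in many variables at once. For character sums in linear forms in general position, square-root cancellation was proved by Rojas-Le\'on \cite{RL}; see also Denef--Loeser \cite{DL} for Coxeter arrangements. The forms $T+\langle\underline x,\underline w\rangle$ are very far from general position, and the hyperplanes $w_i=0$ show that one cannot expect to save more than $Q^{-1}$. We prove in Lemma \ref{lem:cancel} that after $e^{O(n^2)}$ suitable hyperplanes are removed, every sum which involves at least $e^{-\gamma n}N$ of the forms saves $Q^{-\gamma n}$, where $\gamma=\gamma(k)>0$.

The general plan, which is to combine the vanishing of cohomology in low degrees with a bound on Betti numbers, is explained in Sawin's survey \cite{Sawin}. Our reduction to a local problem is a version of the non-generic Lefschetz theorem \cite{GM}, and is close to the vanishing criterion of Cohen--Dimca--Orlik \cite{CDO}. We solve the local problem by describing the subspaces which are slightly larger than the span of random points of $X$. This step is in the spirit of Odlyzko's theorem \cite{Odlyzko} on spans of random sign vectors.

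Our second result concerns fixed parameters and large $Q$.

\begin{thm}\label{thm:error} Let $\kappa=0$ if $k_n=2$ or $(k_n,q)=(3,2)$, and let $\kappa=1/2$ otherwise.
\begin{enumerate}
\item[(a)] For every admissible $\F$, every primitive $\varepsilon$ and every $f$ we have
$$R_f=\frac{Q^{n+1}}{q^N}+O_N(Q^{n+\kappa}).$$
\item[(b)] There are $c>0$ and $p_0$, depending only on the parameters, such that in every admissible field of characteristic at least $p_0$ we have
$$\max_f\left|R_f-\frac{Q^{n+1}}{q^N}\right|\geq c\,Q^{n+\kappa}$$
for a proportion at least $c$ of the primitive elements.
\end{enumerate}
\end{thm}

\begin{rem} Thus the logarithms in \eqref{eq:BP} can always be deleted, the exponent can be lowered exactly when $\kappa=0$, and no further improvement in $Q$ is possible. For (b) we have to show that a long series of character sums does not cancel. We do this by correlating the series with one of its own terms as $\varepsilon$ varies. We make no claim about Theorem \ref{thm:range} for unbounded $k_n$, or about (b) in small characteristic when $\kappa=1/2$.
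\end{rem}

\begin{cont} Section 2 contains the character sum estimates and the proofs of Theorem \ref{thm:range} and its corollary. Theorem \ref{thm:error} is proved in Section 3.
\end{cont}

\section{The range of the formula and character sums on arrangements}

\begin{notn}\label{not:arr} Let $p$ be the characteristic of $\F$, let $M=Q-1$ and $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $\rho$ be the character of $\F^*$ with $\rho(\varepsilon)=\mathbf e(1/M)$. All multiplicative characters, including the principal one, vanish at $0$. Cohomology is $\ell$-adic cohomology over $\overline\F$, where $\ell\neq p$ and $\overline{\mathbb Q}_\ell$ is identified with $\mathbb C$. We write $\cL_\chi$ for Kummer sheaves, and $\cL_\psi$ for the Artin--Schreier sheaf of a nontrivial additive character.

Let $W$ be an $\F$-vector space of dimension $d$. Let $\cA$ be a nonempty finite family of nonzero vectors of $W$, with repetitions allowed, and let a character $\chi_u$ be attached to each member $u$. For a subspace $G\subseteq W$ with dual space $G^*$ put
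$$U_G=\{v\in G^*\mid v(u)\neq0\text{ for all }u\in\cA\cap G\},\qquad
\cL_G=\bigotimes_{u\in\cA\cap G}\cL_{\chi_u}(v(u)).$$
If $\cA\cap G\neq\emptyset$ then $U_G\cong\mathbb G_m\times\mathbb PU_G$, and $\cL_G$ is an external product whose first factor is the Kummer sheaf of $\prod_{u\in\cA\cap G}\chi_u$. By the K\"unneth formula,
\begin{equation}\label{eq:acyclic}
H^*(U_G,\cL_G)=0\quad\text{if }\prod_{u\in\cA\cap G}\chi_u\text{ is not principal.}
\end{equation}
We will use the following three results.
\begin{enumerate}
\item[(i)] The eigenvalues of Frobenius on $H^i_c(U_W,\cL_W)$ have absolute value at most $Q^{i/2}$ \cite[Th\'eor\`eme 3.3.1]{Deligne}.
\item[(ii)] We have $\sum_i\dim H^i_c(U_W,\cL_W)\leq(C|\cA|)^d$ for an absolute constant $C$. This is a special case of \cite[Theorem 12]{Katz}.
\item[(iii)] If a constructible complex on a vector space is equivariant for a linear action of $\mathbb G_m$ with positive weights, then its cohomology is the cohomology of its stalk at $0$ (the contraction principle, see \cite{Springer}).
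\end{enumerate}
\end{notn}

\begin{lemma}\label{lem:lefschetz} Let $r\geq0$ and let $F\subset W$ be a nonzero subspace with $\dim F+r<d$. Assume that $H^i(U_G,\cL_G)=0$ for all $i\leq r$ and all subspaces $G\supseteq F$ with $\dim G\leq\dim F+r$. Then
$$\Big|\sum_{v\in W^*}\prod_{u\in\cA}\chi_u(v(u))\Big|\leq(C|\cA|)^dQ^{d-(r+1)/2}.$$
\end{lemma}

\begin{proof} It is enough to show that $H^i(U_W,\cL_W)=0$ for $i\leq r$. Indeed, Poincar\'e duality then gives $H^i_c(U_W,\cL_W^\vee)=0$ for $i\geq2d-r$, and the trace formula together with (i) and (ii) bounds the complex conjugate of the sum. By \eqref{eq:acyclic} we may assume that $\prod_u\chi_u$ is principal. Then $\cL_W$ is the pullback of a sheaf $\cL$ on $U=\mathbb PU_W$, and by the K\"unneth formula it suffices to prove that $H^i(U,\cL)=0$ for $i\leq r$. Put $D=d-1$, let $j:U\to\mathbb P(W^*)=\mathbb P^D$ be the inclusion, and let $\mathcal K=Rj_*\cL$.

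Over $\overline\F$ choose a general linear subspace $Z$ of dimension $r$ in $\mathbb P(F^\perp)$. For $z=[v_0]\in Z$ let $G$ be the span of $F$ and of those $u\in\cA$ with $v_0(u)=0$. Then $Z$ meets $\mathbb P(G^\perp)$, so $\dim G\leq\dim F+r$ by the choice of $Z$. As a chart around $z$ take an affine hyperplane of $W^*$ which contains $v_0$ but not $0$. Restriction to $G$ maps this chart smoothly onto $G^*$ and sends $v_0$ to $0$. The factors of $\cL$ with $u\notin G$ are lisse near $z$. By smooth base change, $\mathcal K_z$ is therefore isomorphic to the stalk at $0$ of the derived direct image of $\cL_G$ on $G^*$. The sheaf $\cL_G$ is equivariant for the action $\lambda\cdot v=\lambda^Mv$, so (iii) gives
$$H^i(\mathcal K_z)\cong H^i(U_G,\cL_G)=0\qquad(i\leq r).$$
It follows that $H^i(Z,\mathcal K)=0$ for $i\leq r$.

The complement $\mathbb P^D\setminus Z$ is a union of $D-r$ affine open sets. By Artin's vanishing theorem and the Mayer--Vietoris sequence, a constructible sheaf on it has no cohomology above degree $2D-r-1$. The group $H^i_c(\mathbb P^D\setminus Z,\mathcal K)$ is dual to $H^{2D-i}(\mathbb P^D\setminus Z,j_!\cL^\vee)$, so it vanishes for $i\leq r$. The exact sequence
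$$H^i_c(\mathbb P^D\setminus Z,\mathcal K)\longrightarrow H^i(U,\cL)\longrightarrow H^i(Z,\mathcal K)$$
finishes the proof.
\end{proof}

The first step of the next proof is a Fourier transform argument of the kind used in \cite[Proposition 1]{RL}.

\begin{lemma}\label{lem:product} Let each of $\cM_1,\ldots,\cM_m$ be the extension by zero to $\mathbb A^1_{\overline\F}$ of a lisse sheaf of rank one on a dense open set, ramified at $0$, and let $\cM=\cM_1\boxtimes\cdots\boxtimes\cM_m$. Let $P\subseteq\mathbb A^m$ be an affine subspace, and let $P^\circ$ be the complement of finitely many affine hyperplanes in $P$. Then
$$H^i_c(P^\circ,\cM)=0\qquad\text{for }i>\dim P+m/2.$$
\end{lemma}

\begin{proof} First let $P^\circ=P$, defined by a system $L\tau=\beta$ of $b$ linear equations. Consider the sheaf $\mathcal N=\cM(\tau)\otimes\cL_\psi(\langle y,L\tau-\beta\rangle)$ on $\mathbb A^m\times\mathbb A^b$. Projection to $\mathbb A^m$ gives
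$$H^{i+2b}_c(\mathbb A^m\times\mathbb A^b,\mathcal N)\cong H^i_c(P,\cM).$$
On a fibre of the projection to $\mathbb A^b$, the sheaf $\mathcal N$ is an external product of $m$ sheaves of generic rank one. Each is ramified at $0$, so it has no $H^2_c$. Hence the fibres have no compactly supported cohomology above degree $m$, and the total space has none above degree $m+2b$. Thus $H^i_c(P,\cM)=0$ for $i>m$. The same holds for $i>2\dim P$, and so it holds when $i$ exceeds the mean of these two numbers.

In general use induction on the number of hyperplanes. If $P^\circ=P'\setminus H$, where $P'$ is the complement of all the hyperplanes but $H$, there is an exact sequence
$$H^{i-1}_c(P'\cap H,\cM)\longrightarrow H^i_c(P^\circ,\cM)\longrightarrow H^i_c(P',\cM).$$
Both outer terms vanish in the stated range, since $\dim H=\dim P-1$.
\end{proof}

\begin{notn}\label{not:const} Let $E=\F^{n+1}$, with standard basis $e_0,\ldots,e_n$. From now on we identify $\underline x\in X$ with $x=(1,\underline x)\in E$, and a pair $(\underline w,T)$ with $v=(T,\underline w)\in E^*$, so that $v(x)=T+\langle\underline x,\underline w\rangle$. An affine subspace of $\F^n$ of dimension $j-1$ projects injectively to some $j-1$ coordinates. Hence
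\begin{equation}\label{eq:points}
|G\cap X|\leq k_n^{\,j-1}\quad\text{for every subspace $G\subseteq E$ of dimension $j\geq1$.}
\end{equation}
In the rest of this section $k_n\leq k$, and $n$ is sufficiently large in terms of $k$ alone. Implied constants are absolute. We put
$$K=4k^4,\quad s=\Big\lfloor\frac{n}{2000K^2k}\Big\rfloor,\quad t=Ks,\quad m=13t,\quad\gamma=\frac1{10^4K^2k}.$$
\end{notn}

\begin{lemma}\label{lem:structure} Every $S\subseteq X$ with $|S|\geq e^{-\gamma n}N$ contains linearly independent points $x_1,\ldots,x_m$ with the following property. If a subspace $G\subseteq E$ contains them and $\dim G\leq m+s$, then there is a subspace $V\subseteq G$, spanned by at most $s+3t$ points of $X$, such that
$$G\cap X\subseteq\bigcup_{i=1}^m(V+\F x_i).$$
\end{lemma}

\begin{proof} Call $(x_1,\ldots,x_m)\in X^m$ bad if there are points $y_1,\ldots,y_{s'}\in X$ with $s'\leq s$, and $z_1,\ldots,z_t\in X$, such that the $x_i$ and $y_j$ together are linearly independent,
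$$z_a=\sum_iP_{ai}x_i+\sum_jP'_{aj}y_j\qquad(1\leq a\leq t),$$
and the matrix $P$ has invertible $t\times t$ submatrices $P_I,P_J$ on two disjoint sets of columns $I,J$. We first show that a uniformly random element of $X^m$ is rarely bad.

The pair $(P,P')$ is determined by the entries of the $x_i,y_j,z_a$ in any $m+s'$ coordinates on which the $x_i,y_j$ remain independent. These entries lie in the set $\bigcup_lC_{k_l}$, which has at most $k^2$ elements. As $m+s+t\leq15t$, at most $(s+1)k^{450t^2}$ pairs $(P,P')$ occur. Fix one of them, fix $1\leq l\leq n$, and write $\Gamma=C_{k_l}$. The vector $\xi\in\Gamma^m$ of the $l$-th coordinates of the $x_i$ must satisfy
$$P\xi\in\Sigma:=\Gamma^t-P'\Gamma^{s'},\qquad\text{where }|\Sigma|\leq|\Gamma|^{t+s}.$$
Condition on the entries of $\xi$ outside $I\cup J$, and let $\mu$ be the law of the difference of two independent uniform elements of $\Gamma^t$. Two independent copies of $P_I\xi_I+P_J\xi_J$ coincide with probability
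$$\sum_{y\in\F^t}\mu(P_I^{-1}y)\mu(P_J^{-1}y)\leq\sum_y\mu(y)^2=\big(|\Gamma|^{-4}\omega\big)^t,$$
where $\omega$ is the number of solutions of $a-b+c=d$ in $\Gamma$. Since $|\Gamma|\geq2$ is prime to $p$, the set $\Gamma$ is not a coset of an additive subgroup, so $\omega\leq|\Gamma|^3-1$. By the Cauchy--Schwarz inequality the probability that $P\xi\in\Sigma$ is at most
$$\big(|\Gamma|^{t+s}\,|\Gamma|^{-t}(1-k^{-3})^t\big)^{1/2}\leq(k^se^{-4ks})^{1/2}\leq e^{-s}.$$
These events are independent for different $l$. So a random tuple is bad with probability at most $(s+1)k^{450t^2}e^{-sn}\leq e^{-sn/2}$. By \eqref{eq:points}, it is linearly independent and lies in $S^m$ with probability at least
$$\big((|S|-k^m)/N\big)^m\geq e^{-(\gamma n+1)m}>e^{-sn/2}.$$
Hence $S^m$ contains an independent tuple which is not bad.

Fix such a tuple, and let $G$ be as in the statement. Extend the tuple by $y_1,\ldots,y_{s'}\in G\cap X$ to a basis of the span of $G\cap X$. For $z\in G\cap X$ let $\bar z\in\F^m$ be the vector of its coefficients at $x_1,\ldots,x_m$. Take the largest $j\leq t$ for which there are $z_1,\ldots,z_j\in G\cap X$ and disjoint sets $I,J$ of size $j$ such that the matrix with rows $\bar z_1,\ldots,\bar z_j$ is invertible on the columns $I$ and on the columns $J$. We allow $j=0$. As the tuple is not bad, $j<t$. Let $V$ be spanned by $y_1,\ldots,y_{s'}$, $z_1,\ldots,z_j$ and the $x_i$ with $i\in I\cup J$.

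Given $z\in G\cap X$, let $z^I$ and $z^J$ be the elements of $\bar z+\operatorname{span}(\bar z_1,\ldots,\bar z_j)$ which vanish on $I$ and on $J$ respectively. Suppose that both have at least two nonzero entries outside $I\cup J$. Then there are distinct $i,i'\notin I\cup J$ with $z^I_i\neq0$ and $z^J_{i'}\neq0$, and adjoining $z$, $i$ and $i'$ contradicts the maximality of $j$. So one of $z^I,z^J$ has at most one nonzero entry outside $I\cup J$. This means that $z\in V+\F x_i$ for some $i$.
\end{proof}

We can now say which hyperplanes have to be removed.

\begin{defn} Let $\cE\subset E$ consist of $e_0,\ldots,e_n$, the points of $X$, and all nonzero vectors $z-\lambda x$, with $x,z\in X$ and $\lambda\in\F$, such that some subspace $V$ spanned by points of $X$ contains $z-\lambda x$ but not $x$. Here $\lambda$ is determined by $x$, $z$ and $V$, and there are at most $N^n$ choices for $V$. So $|\cE|\leq N^{n+3}$.

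A flat is a subspace $A$ spanned by a subset of $\cE$. The sets
$$\Omega_A=\{v\in E^*\mid v|_A=0\text{ and }v(u)\neq0\text{ for all }u\in\cE\setminus A\},$$
where $A$ runs over the flats, form a partition of $E^*$. A flat $A$ is small if $\dim A\leq2$ and $A\cap X=\emptyset$. In this case we call $x,y\in X$ equivalent if $A+\F x=A+\F y$. We fix a set $X_A$ of representatives of the equivalence classes and put $\nu(A)=|X_A|$.
\end{defn}

\begin{lemma}\label{lem:cancel} Let $A$ be a small flat and let $d=n+1-\dim A$. Let $S\subseteq X_A$ be nonempty, and let $\chi_x$ be a nonprincipal character for each $x\in S$. Then
$$\Big|\sum_{v\in\Omega_A}\prod_{x\in S}\chi_x(v(x))\Big|\leq
\begin{cases}e^{n^4}Q^{d-1/2}&\text{always},\\ e^{n^4}Q^{d-\gamma n}&\text{if }|S|\geq e^{-\gamma n}N.\end{cases}$$
\end{lemma}

\begin{proof} We apply Lemma \ref{lem:lefschetz} to $W=E/A$ and to the family of images of the elements of $\cE\setminus A$. Each $x\in S$ carries $\chi_x$, and all other members carry the principal character. Note that $(C|\cE|)^d\leq e^{n^4}$. For the first bound take $r=0$, and for $F$ take the line through the image of a point of $S$. It contains the image of no other point of $S$, so the hypothesis follows from \eqref{eq:acyclic}.

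For the second bound let $x_1,\ldots,x_m\in S$ be given by Lemma \ref{lem:structure}, let $F\subset W$ be the span of their images, and let $r=s-2$. Then $\dim F+r<d$ and $(r+1)/2\geq\gamma n$. The subspaces to be checked are of the form $G/A$, where $G$ contains $A$ and the $x_i$, and $\dim G\leq m+s$. Write $U=U_{G/A}$ and $\cL=\cL_{G/A}$. Since $\dim U\geq m-2$, by Poincar\'e duality it suffices to show that
\begin{equation}\label{eq:local}
H^j_c(U,\cL^\vee)=0\qquad\text{for }j\geq2(m-2)-r=26t-s-2.
\end{equation}

Let $V\subseteq G$ be given by Lemma \ref{lem:structure}. Choose $I\subseteq\{1,\ldots,m\}$ so that each subspace $V+\F x_i$ other than $V$ occurs for exactly one $i\in I$. Every $z\in(S\cap G)\setminus V$ can be written uniquely as
$$z=\lambda_zx_{i(z)}+u_z,\qquad i(z)\in I,\quad\lambda_z\in\F^*,\quad u_z\in V.$$
If $z\neq x_{i(z)}$, then $u_z\notin A$, because distinct points of $S$ are inequivalent. Moreover $u_z\in\cE$ by the definition of $\cE$. Therefore
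\begin{equation}\label{eq:separate}
v(u_z)\neq0\quad\text{everywhere on $U$, unless }z=x_{i(z)}.
\end{equation}

Enlarge $V$ to a subspace $V'\subseteq G$ of dimension at most $2s+3t$ which spans $G$ together with the $x_i$, $i\in I$. Consider the restriction map $U\to(V')^*$, and a nonempty fibre over a geometric point $b$. The coordinates $\tau_i=v(x_i)$ identify this fibre with the complement of finitely many hyperplanes in an affine subspace of $\mathbb A^I$. On the fibre the factors of $\cL^\vee$ coming from $S\cap V$ are constant. The other factors give the restriction of $\boxtimes_{i\in I}\cM_i$, where
$$\cM_i=\bigotimes_{z:\,i(z)=i}\cL_{\overline\chi_z}\big(\lambda_z\tau_i+b(u_z)\big).$$
By \eqref{eq:separate} exactly one factor of $\cM_i$ is ramified at $\tau_i=0$, namely the one with $z=x_i$. By Lemma \ref{lem:product} the fibre has no compactly supported cohomology above degree $3m/2$. The Leray spectral sequence now gives $H^j_c(U,\cL^\vee)=0$ for
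$$j>2(2s+3t)+3m/2=4s+25.5\,t.$$
Since $t\geq64s$, this proves \eqref{eq:local}.
\end{proof}

\begin{lemma}\label{lem:equi} Assume that $Q\geq(qn)^{6N/(\gamma n)}$. Let $A$ be a small flat, let $d=n+1-\dim A$, and choose $j(x)\in\{0,\ldots,q-1\}$ for each $x\in X_A$. Then the number of $v\in\Omega_A$ with $v(x)\in B_{j(x)}$ for all $x\in X_A$ is
$$\big(1+O((qN)^{-2})\big)\,Q^dq^{-\nu(A)}.$$
\end{lemma}

\begin{proof} Put $\eta=(qN)^{-3}$ and $h'=\lceil\eta h\rceil$. The size of $Q$ ensures that $h'\leq2\eta h$. Using intervals of integers, define two functions on $\mathbb Z/M\mathbb Z$ by
$$g_-=\frac1{h'}1_{[0,h-h']}*1_{[0,h'-1]},\qquad g_+=\frac1{h'}1_{[1-h',h-1]}*1_{[0,h'-1]}.$$
Then $0\leq g_-\leq1_{[0,h-1]}\leq g_+$. So the required number lies between the two sums
\begin{equation}\label{eq:smooth}
\sum_{v\in\Omega_A}\prod_{x\in X_A}g\big(\log_\varepsilon v(x)-j(x)h\big),\qquad g=g_\pm.
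\end{equation}
Write $g(b)=\sum_a\widehat g(a)\mathbf e(ab/M)$. Then $\widehat g(0)=(1+O(\eta))/q$, and summing geometric series gives
$$|\widehat g(a)|\leq\frac1{2|a|}\min\Big(1,\frac{M}{2h'|a|}\Big)\qquad(0<|a|\leq M/2).$$
As $M/h'\leq(qN)^4$, we obtain
$$\beta:=\sum_{a\neq0}\frac{|\widehat g(a)|}{\widehat g(0)}\leq2q\big(4\log(qN)+3\big)\leq(qn)^2-1.$$

Expand \eqref{eq:smooth} in the products $\prod_x\rho^{a_x}(v(x))$. The term in which all $a_x$ vanish is
$$|\Omega_A|\,\widehat g(0)^{\nu(A)}=\big(1+O(|\cE|/Q+N\eta)\big)Q^dq^{-\nu(A)},$$
which is the claimed expression. Group the other terms according to the support $S$ of $(a_x)$, and put $\alpha=e^{-\gamma n}$. By Lemma \ref{lem:cancel} their total, divided by $Q^d\widehat g(0)^{\nu(A)}$, has absolute value at most
$$e^{n^4}\Big(Q^{-1/2}(1+N\beta)^{\alpha N}+Q^{-\gamma n}(1+\beta)^N\Big).$$
The assumption on $Q$ gives
$$(1+N\beta)^{\alpha N}\leq(qn)^{n\alpha N}\leq Q^{1/6},\qquad(1+\beta)^N\leq Q^{\gamma n/3}.$$
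So the last bound is at most $2e^{n^4}Q^{-1/3}\leq(qN)^{-2}$.
\end{proof}

It remains to see which flats identify the most points of $X$.

\begin{lemma}\label{lem:classes} Put $k_0=\gcd(k_1,\ldots,k_n)$. We have $\nu(0)=N$, and $\nu(\F e_i)=N/k_i$ for $0\leq i\leq n$. Every other small flat of dimension one has $\nu(A)\geq N/k_n+N/k^4$, and every small flat of dimension two has $\nu(A)\geq N/k^2$.
\end{lemma}

\begin{proof} For $A=0$ the classes are points. For $A=\F e_i$ with $i\geq1$ they are the lines of the grid in direction $i$, and for $A=\F e_0$ they are the orbits of $C_{k_0}$ acting on $\F^n$ by scalars. The last claim follows from \eqref{eq:points}.

Let $A=\F u$ be any other small flat of dimension one, scaled so that $u_0\in\{0,1\}$. The class of $x$ lies on the affine line through $x$ with direction $u-u_0x$, and has at most $k_n$ elements. We claim that it has fewer than $k_n$ elements if there are distinct $i,j\geq1$ with
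\begin{equation}\label{eq:three}
u_i\neq u_0x_i,\qquad u_j\neq u_0x_j,\qquad u_ix_j\neq u_jx_i,
\end{equation}
where subscripts now denote coordinates. Otherwise the first two conditions show that the $i$-th and $j$-th coordinates map the class bijectively onto $C_{k_i}$ and $C_{k_j}$. The sum $y$ of the elements of the class then has $y_i=y_j=0$ and $y_0=k_n\neq0$. Since $y$ is in the span of $u$ and $x$, the determinant of $y,u,x$ in the coordinates $0,i,j$ vanishes. This contradicts the third condition.

If $u_0=0$, choose distinct $i,j$ with $u_iu_j\neq0$. If $u_0=1$, then $u\notin X$ and $u\neq e_0$, so we can choose $i$ with $u_i\notin C_{k_i}$ and then $j\neq i$ with $(u_i,u_j)\neq(0,0)$. In both cases the first condition in \eqref{eq:three} always holds. The second excludes at most one value of $x_j$, and for given $x_j$ the third excludes at most one value of $x_i$. Hence at least $N/k^2$ points lie in classes with fewer than $k_n$ elements. Summing over $x\in X$ the reciprocal of the size of the class of $x$, we get
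$$\nu(A)\geq\frac N{k_n}+\frac N{k^2}\Big(\frac1{k_n-1}-\frac1{k_n}\Big)\geq\frac N{k_n}+\frac N{k^4}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}] Put $\delta=1/(4k^4)$ and $\theta=(qN)^{-2}$. By assumption
$$Q\geq q^{N-N/k_n-\delta N}\geq q^{N/2-\delta N}.$$
Since $qn\leq q^{1+\log_2n}$, Lemma \ref{lem:equi} applies. For a flat $A$ let $r_A(f)$ be the number of $v\in\Omega_A$ which realise $f$, multiplied by $q^N/Q^{n+1}$. It is zero if $A$ meets $X$. If $A$ is small, then
\begin{equation}\label{eq:upper}
r_A(f)\leq(1+O(\theta))\,q^{N-\nu(A)}Q^{-\dim A}.
\end{equation}
By Lemma \ref{lem:classes} the right hand side is $O(q^{-3\delta N})$ for every small flat other than $0,\F e_0,\ldots,\F e_n$, and there are at most $|\cE|^2$ such flats. If $\dim A\geq3$, then each $v\in\Omega_A$ vanishes on three independent elements of $\cE$. So these flats together contribute at most $|\cE|^3q^NQ^{-3}\leq|\cE|^3q^{-3\delta N}$. As $|\cE|\leq N^{n+3}$, all these contributions add up to $O(\theta)$.

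Let $I(f)$ be the set of $i\in\{1,\ldots,n\}$ such that $f$ does not depend on the $i$-th variable. Lemma \ref{lem:equi} gives equality in \eqref{eq:upper} for $A=0$, and for $A=\F e_i$ with $i\in I(f)$. For the other $i\geq1$ we have $r_{\F e_i}(f)=0$. Therefore
\begin{equation}\label{eq:formula}
\frac{q^NR_f}{Q^{n+1}}=(1+O(\theta))\Big(1+\frac1Q\sum_{i\in I(f)}q^{N-N/k_i}\Big)+r_{\F e_0}(f).
\end{equation}

If $f$ is not constant, pick $i\geq1$ outside $I(f)$. Since $k_0\leq k_i$, by \eqref{eq:upper} the last term is at most $(1+O(\theta))q^{N-N/k_i}/Q$. So \eqref{eq:formula} lies between $1-O(\theta)$ and $(1+O(\theta))(1+\Lambda/Q)$.

Now let $f$ be constant. If $k_0=1$, the last term is $O(1/Q)=O(\theta)$ by \eqref{eq:upper}. If $k_0>1$, it is zero. Indeed, when $T=0$ the values of $v$ on $X$ are permuted by $C_{k_0}$, and no block contains a coset of $C_{k_0}$, because $h\leq M/2$. So \eqref{eq:formula} equals $(1+O(\theta))(1+\Lambda/Q)$ for constant $f$. We conclude that $\Delta=\Lambda/Q+O(\theta(1+\Lambda/Q))$, which gives the theorem for large $n$.
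\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:range}] By Theorem \ref{thm:range} we only need to show that $\Delta\to\infty$ when $Q<\Lambda q^{-\delta N}$. If $Q\geq2N$, at least $Q^n/2$ pairs with $w_n=0$ realise some function, and they realise at most $q^{N/k_n}$ different functions. So
$$1+\Delta\geq\frac{q^{N-N/k_n}}{2Q}\geq\frac{\Lambda}{2nQ}\geq\frac{q^{\delta N}}{2n}.$$
If $Q<2N$, then $1+\Delta\geq q^N/(2N)^{n+1}$, because constant functions are realised. Both bounds tend to infinity. The last claim of the corollary follows by passing to subsequences.
\end{proof}

\begin{rem} Just below the threshold the formula fails in one direction only. By Lemma \ref{lem:equi} with $A=0$, no function has appreciably fewer than $Q^{n+1}/q^N$ realisations anywhere in the range of that lemma.
\end{rem}

\section{The order of the error term and correlations of character sums}

\begin{notn} We keep Notation \ref{not:arr} and the identifications of Notation \ref{not:const}, but the parameters are now arbitrary and fixed, and the letters $k,m,t$ are free again. For $a\in\mathbb Z/M\mathbb Z$ let $|a|$ be the least absolute value of a representative. Put $\omega(0)=1$, and $\omega(a)=1/(2|a|)$ for $a\neq0$. We have
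$$1_{B_j}=\sum_ac_j(a)\rho^a,\qquad c_j(a)=\frac1M\sum_{b=jh}^{(j+1)h-1}\mathbf e(-ab/M).$$
The coefficients $c_j(a)$ do not depend on $\varepsilon$. As in \cite[Lemma 2.3]{BP}, summing the geometric series shows that $c_j(0)=1/q$ and $|c_j(a)|\leq\omega(a)$. It also shows that $c_j(a)=0$ if $a\neq0$ is divisible by $q$.
\end{notn}

The logarithms in \eqref{eq:BP} disappear because only exponents with sum zero matter.

\begin{lemma}\label{lem:young} For $m\geq2$ the sum of $\omega(a_1)\cdots\omega(a_m)$ over the solutions of $a_1+\cdots+a_m=0$ in $\mathbb Z/M\mathbb Z$ is $O_m(1)$. For $H\geq1$ the terms with $\max_i|a_i|>H$ contribute $O_m(H^{-1/m})$.
\end{lemma}

\begin{proof} By Young's inequality, a convolution of $m$ functions is bounded pointwise by the product of their norms in $\ell^{m/(m-1)}$. This norm is $O_m(1)$ for $\omega$, and it is $O_m(H^{-1/m})$ for the restriction of $\omega$ to $|a|>H$.
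\end{proof}

\begin{lemma}\label{lem:sigma} Let $a\in(\mathbb Z/M\mathbb Z)^X$ be nonzero, and assume that no nonzero $a_x$ is divisible by $q$. Then
$$\Sigma(a):=\sum_{v\in E^*}\prod_{x\in X}\rho^{a_x}(v(x))=O_N(Q^{n+\kappa}).$$
Moreover $\Sigma(a)=0$ unless $\sum_xa_x=0$.
\end{lemma}

\begin{proof} The second claim follows from the substitution $v\mapsto\varepsilon v$. Let $S$ be the support of $a$. Omitting the factors with $x\notin S$ changes the sum by at most $NQ^n$. We apply Lemma \ref{lem:lefschetz} with $W=E\oplus\F$, $\cA=S$, $F=\F x$ for some $x\in S$, and $r=1-2\kappa$. The extra coordinate ensures that $\dim F+r<\dim W$, and it multiplies the sum by $Q$. So it suffices to check that $H^*(U_G,\cL_G)=0$ whenever $x\in G$ and $\dim G\leq1+r$.

If $|G\cap S|=1$, this is \eqref{eq:acyclic}. Otherwise $\kappa=0$ and $\dim G=2$, and $|G\cap S|\leq k_n\leq3$ by \eqref{eq:points}. If $|G\cap S|=2$, then $\cL_G$ is an external product of nontrivial Kummer sheaves on $\mathbb G_m^2$, so it has no cohomology. If $|G\cap S|=3$, then $q=2$, so $M$ is even and the three exponents are odd. Their sum is nonzero, and \eqref{eq:acyclic} applies again.
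\end{proof}

\begin{notn} For the next two lemmas assume that $\kappa=1/2$. Put $k=k_n$, and let $\zeta$ generate $C_k$. Set
$$\begin{array}{llll}
m=3,&(\zeta_1,\zeta_2,\zeta_3)=(\zeta,\zeta^{-1},1),&b=(1,1,-2)&\text{if }q\geq3,\\[2pt]
m=4,&(\zeta_1,\ldots,\zeta_4)=(1,\zeta^3,\zeta,\zeta^2),&b=(1,1,-1,-1)&\text{if }q=2.
\end{array}$$
We have $k\geq m$, so the $\zeta_i$ are distinct. For a nonzero $a\in\mathbb Z^m$ with sum zero let
$$F_a(t)=\prod_i(t-\zeta_i)^{a_i},\qquad J_a(\rho)=Q^{-1/2}\sum_{t\in\F}\prod_i\rho^{a_i}(t-\zeta_i).$$
The second formula also makes sense for $a\in(\mathbb Z/M\mathbb Z)^m$. By the Weil bound \cite[Theorem 5.41]{LN}, $J_a(\rho)=O(1)$ if $a\not\equiv0\pmod M$. For $u\in\F^*$ we call $(a,u)$ resonant if $uF_a=F_b\circ g$ for some $g\in\overline\F(t)$. We write $\mathbb E$ for the average over the primitive elements $\varepsilon$, which is the same as the average over the generators $\rho$ of the character group.
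\end{notn}

\begin{lemma}\label{lem:resonant} Let $\max_i|a_i|\leq H$, and let $p$ be sufficiently large in terms of $H$ and $k$. If $(a,u)$ is resonant, then $a$ is a permutation of $b$, the element $u$ is determined by $a$, and either $u=1$ or the order of $u$ exceeds $H$.
\end{lemma}

\begin{proof} Since $\deg g<p$, the map $g$ is separable. By the Riemann--Hurwitz formula $g^{-1}\{\zeta_1,\ldots,\zeta_m\}$ has at least $(m-2)\deg g+2$ points. They are zeros or poles of $F_a$, so there are at most $m$ of them. Hence $\deg g=1$, and $a$ is a permutation of $b$. Write
$$F_a=\frac{P_a}{P_a^*},\qquad P_a=(t-\alpha_1)(t-\alpha_2),\quad P_a^*=(t-\alpha_3)(t-\alpha_4),$$
and put $\alpha_{ij}=\alpha_i-\alpha_j$. The finite branch values of $F_a$ are the roots of the discriminant of $P_a-yP_a^*$, which is
$$D_a(y)=\alpha_{12}^2+2(\alpha_{13}\alpha_{24}+\alpha_{14}\alpha_{23})y+\alpha_{34}^2y^2.$$
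Multiplication by $u$ maps the roots of $D_a$ onto those of $D_b$.

Let $m=3$. Then $D_a$ has a single root. It is $(1+\zeta)^2/(4\zeta)$ if the double pole is at $1$, and it is $-1/(4\xi(1+\xi))$ if the double pole is at $\xi=\zeta^{\pm1}$. So $u=1$ or $u=-(1+\xi)^3$ respectively. For $k=3$ all these values are $1$. For $k>3$ and $a\neq b$ we get $u^{2k}=\vartheta^{6k}$, where $\vartheta=1+\zeta$.

Let $m=4$, and put $\vartheta=1+\zeta+\zeta^{-1}$. The middle coefficient of $D_b$ is $-2\zeta^2(1-\zeta)^2(2+\vartheta)$. It is nonzero unless $p$ divides the norm of $3+2\cos(2\pi/k)$. So the roots of $D_b$ have nonzero sum. It follows that $u$ is determined by $a$, and that $u=1$ if $a=b$. For $k=4$, four of the six functions $F_a$ have the form $F_b(\zeta^jt)$, and for them $u=1$. The other two are $((t^2-1)/(t^2+1))^{\pm1}$. Their branch values have sum zero, so they do not occur. For $k>4$ we use the product of the roots of $D_a$. It is $\vartheta^{\pm2}$ for $a=\pm b$, and it lies in $C_k$ for the other four $a$. So $u^{2k}\in\{\vartheta^{2k},\vartheta^{4k}\}$ if $a\neq b$.

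Thus if $u\neq1$ has order at most $H$, then $k>m$ and $\vartheta^j=1$ for some $1\leq j\leq6kH$. But $\vartheta$ is the image of $1+\mathbf e(1/k)$, respectively of $1+2\cos(2\pi/k)$, under a homomorphism $\mathbb Z[\mathbf e(1/k)]\to\F$. For $k>m$ this number has absolute value greater than $1$. So $p$ divides the norm of one of finitely many nonzero algebraic integers, which is impossible for large $p$.
\end{proof}

\begin{lemma}\label{lem:correlation} Fix a nonzero $a\in\mathbb Z^m$ with sum zero. As $p\to\infty$,
$$\mathbb E\,J_a(\rho)\overline{J_b(\rho)}=
\begin{cases}1+o(1)&\text{if $(a,1)$ is resonant},\\ o(1)&\text{otherwise}.\end{cases}$$
\end{lemma}

\begin{proof} For $u\in\F^*$ let $n(u)$ be the number of solutions of $uF_a(t)=F_b(t')$ with $t,t'\in\F\setminus\{\zeta_1,\ldots,\zeta_m\}$. Let $\phi$ be the quadratic character. Solving for $t'$ gives
$$n(u)=Q+\sum_t\phi\big(D_b(uF_a(t))\big)+O_a(1).$$
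The function $D_b(uF_a)$ is a square in $\overline\F(t)$ exactly when $(a,u)$ is resonant. In this case it is a square in $\F(t)$, because at a zero of $F_a$ it takes the value $(\zeta_1-\zeta_2)^2$, and so $n(u)=2Q+O_a(1)$. In the other case $n(u)=Q+O_a(Q^{1/2})$ by the Weil bound. Let $\iota(u)$ be $1$ in the first case and $0$ in the second. The orthogonality of characters gives
$$\frac1M\sum_{\chi\neq1}J_a(\chi)\overline{J_b(\chi)}\chi(u)=\frac{Mn(u)-(Q-m)^2}{MQ}=\iota(u)+O_a(Q^{-1/2}).$$
By the usual formula for Ramanujan sums, the characteristic function of the set of generators of the character group is
$$\chi\longmapsto\frac{\varphi(M)}M\sum_{u\in\F^*}\frac{\mu(\operatorname{ord}u)}{\varphi(\operatorname{ord}u)}\chi(u),$$
where $\mu$ and $\varphi$ are the functions of M\"obius and Euler. The sum of the numbers $|\mu(\operatorname{ord}u)|/\varphi(\operatorname{ord}u)$ is the number of squarefree divisors of $M$, which is $O(Q^{1/4})$. Therefore
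$$\mathbb E\,J_a(\rho)\overline{J_b(\rho)}=\sum_u\iota(u)\frac{\mu(\operatorname{ord}u)}{\varphi(\operatorname{ord}u)}+O_a(Q^{-1/4}).$$
By Lemma \ref{lem:resonant} at most one $u$ has $\iota(u)=1$, and if it is not $1$, then its order tends to infinity with $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}] Write $f(x)=\varepsilon^{j(x)h}$. Expanding the characteristic functions of the blocks, we get
$$R_f=\sum_{a\in(\mathbb Z/M\mathbb Z)^X}\Big(\prod_xc_{j(x)}(a_x)\Big)\Sigma(a).$$
The term $a=0$ is $Q^{n+1}/q^N+O(NQ^n)$. Every other term with a nonzero coefficient is covered by Lemma \ref{lem:sigma}. So (a) follows from Lemma \ref{lem:young}, applied with $m=N$.

If $\kappa=0$, then (b) holds for every admissible field and every $\varepsilon$. Indeed, the $Q^n$ pairs which vanish at a given point of $X$ realise no function, so $R_f\leq(Q^{n+1}-Q^n)/q^N$ for some $f$.

Let $\kappa=1/2$. Let $\mathcal S$ be the set of the $q^{N-m}$ functions which take the value $1$ at the $m$ points $(1,\ldots,1,\zeta_i)$ of $X$. Then
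$$\sum_{f\in\mathcal S}R_f=Q^{n-1}\#\{(\alpha,\beta)\in\F^2\mid\alpha+\beta\zeta_i\in B_0\text{ for all }i\}+O(NQ^n).$$
Expand $1_{B_0}$ in characters, and put $c(a)=\prod_ic_0(a_i)$. By homogeneity only those $a\in(\mathbb Z/M\mathbb Z)^m$ with sum zero contribute. For them the substitution $t=-\alpha/\beta$ gives
$$\sum_{\alpha,\beta}\prod_i\rho^{a_i}(\alpha+\beta\zeta_i)=M\big(1+Q^{1/2}J_a(\rho)\big).$$
Using Lemma \ref{lem:young} we conclude that
\begin{equation}\label{eq:marginal}
\sum_{f\in\mathcal S}\Big(R_f-\frac{Q^{n+1}}{q^N}\Big)=Q^{n+1/2}\Psi(\rho)+O_N(Q^n),
\end{equation}
where
$$\Psi(\rho)=\sum_{a\neq0,\ \sum a_i=0}c(a)J_a(\rho)=O(1).$$

Fix $H\geq2$. The terms of $\Psi$ with $\max_i|a_i|>H$ contribute $O(H^{-1/m})$. Once $M>2mH$, the other terms correspond to a fixed finite set of integer vectors with sum zero. By Lemmas \ref{lem:resonant} and \ref{lem:correlation}, as $p\to\infty$,
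$$\mathbb E\,\Psi(\rho)\overline{J_b(\rho)}=\sum_ac(a)+O(H^{-1/m})+o(1),$$
where $a$ runs over the permutations of $b$ for which $(a,1)$ is resonant. One of them is $b$ itself. For each of them
$$c(a)\longrightarrow\prod_i\int_0^{1/q}\mathbf e(-b_iy)\,dy=\prod_i\frac{\sin(\pi b_i/q)}{\pi b_i}=:c_*,$$
because $\sum_ib_i=0$. We have $c_*>0$, since $0<|b_i|<q$. Taking first $H$ and then $p$ large, we get $|\mathbb E\,\Psi\overline{J_b}|\geq c_*/2$. Both $\Psi$ and $J_b$ are bounded, so $|\Psi(\rho)|$ exceeds a positive constant for a positive proportion of the primitive elements. For each of these, \eqref{eq:marginal} provides a function $f\in\mathcal S$ as required in (b).
\end{proof}

\end{document}
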